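# When Can Residual Curves Be Permuted? A Necessary and Sufficient Condition for the $L^2$-norm Based Test of Several Covariance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tests for the equality of $k$ covariance functions are commonly calibrated by permuting the curves after subtracting their sample means. Guo and Zhang (2016) justified this for the $L^2$-norm based statistic, with $k$ fixed and a fixed Gaussian process. We determine when the method is valid, allowing $k$ and the common error law to vary. With about $m$ curves per sample and nondegenerate errors $v_{ij}$, the test is asymptotically exact if $\sum\|v_{ij}\|^4=o_p\{m^2\sqrt k\,\mathrm{tr}(\gamma^{\otimes2})\}$. For equal sample sizes, $k=o(m^2)$ and inner products of bounded kurtosis, this condition is also necessary. For fixed $k$ and a fixed law, a finite second moment therefore suffices, which is false for every $L^q$-norm with $q>2$. For equal Gaussian samples, the test is asymptotically exact if and only if the Welch–Satterthwaite degrees of freedom are $o(m^2)$. We also give a corrected permutation test. With no restriction on $k$ or on the spectrum, it is asymptotically equivalent to a test that knows the mean functions, and it attains the optimal detection rate.

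Short Title: Permuting Residual Curves

## 1 Introduction

Many procedures for functional data, functional ANOVA among them, assume that several populations share a covariance function. Panaretos et al. (2010) and Fremdt et al. (2013) tested this assumption for two samples by dimension reduction. Zhang (2013) proposed an $L^2$-norm based statistic for $k$ samples. Its null distribution depends on unknown fourth moments, so it is convenient to obtain critical values by permutation. Since the mean functions are unknown, one permutes the residual curves. This was done by Pigoli et al. (2014), Guo and Zhang (2016), Cabassi et al. (2017) and Guo et al. (2018).

Residuals are not exchangeable, so the method needs a justification. Boos et al. (1989) studied resampling from centred scalar samples, and Zhu et al. (2002) treated covariance matrices. Paparoditis and Sapatinas (2016) justified the bootstrap of residual curves. Guo and Zhang (2016, Theorem 2) justified the permutation test for Gaussian curves. These arguments use a central limit theorem. They keep $k$ and the error law fixed, and for covariance statistics they need at least four moments. The high-dimensional two-sample calibrations of Li and Chen (2012) and Wang (2026) allow the two laws to differ, but use eighth moments. Exact tests of dispersion can be built from subsamples (Box, 1953; Moses, 1963), at the price of changing the statistic and giving up degrees of freedom.

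This theory leaves two findings of Guo and Zhang (2016) unexplained. First, their test had size up to 8.4% at the 5% level for weakly correlated Gaussian curves. They suggested that too few permutations might be the cause. Second, the test behaved almost as well with $t_4$ scores, for which the fourth moment is infinite and the usual limit theorem fails.

In this paper we show that one random quantity governs the effects of the tails, the effective dimension and the number of samples. This gives a necessary and sufficient condition for validity, a formula for the size when the condition fails, and the exact relation between the number of moments and the permissible number of samples. To our knowledge, no earlier result gives either a necessary condition for this test or its validity without fourth moments. The proof also identifies the term responsible for failure, and removing it gives a corrected test.

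We compare the residual test with an ideal test based on the true errors, as Toulis (2019) did for regression coefficients. In place of a limit law we prove that the permutation distribution does not concentrate, using the inequality of Erdős (1945) and the decoupling argument of Costello et al. (2006). The correction uses the U-centring of Székely and Rizzo (2014).

Section 2 studies the size of the permutation test. Section 3 gives the corrected test and its power. Section 4 compares the size formula with the published simulations. All proofs are in the Appendix.

## 2 The Permutation Test and Its Asymptotic Size

### 2.1 The test

Consider $k$ functional samples on a finite interval $\mathcal T$,

$$y_{ij}(t)=\eta_i(t)+v_{ij}(t),\quad j=1,\dots,n_i,\quad i=1,\dots,k. \tag{2.1}$$

The $v_{ij}$ are independent elements of $\mathcal L^2(\mathcal T)$ with mean 0. Within sample $i$ they are identically distributed, with covariance function $\gamma_i$ and $\mathrm{tr}(\gamma_i)<\infty$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$-norm and inner product on $\mathcal T$ or $\mathcal T^2$, and $(x\otimes y)(s,t)=x(s)y(t)$. A covariance function is identified with its integral operator, and $\mathrm{tr}(\gamma^{\otimes r})$ is the trace of its $r$-th power. Put

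$$n=\sum_i n_i,\quad m=\min_i n_i,\quad \bar\gamma=\sum_i n_i\gamma_i/n,\quad \sigma=\|\bar\gamma\|>0 .$$

Limits are taken along a sequence of models in which $k$, the sample sizes and the laws may all vary.

The null hypothesis is

$$H_0:\ \text{all the } v_{ij}\text{ have the same law } P, \tag{2.2}$$

with the $\eta_i$ arbitrary. Under $H_0$, let $\gamma$ be the common covariance function and let $v,v'$ be independent with law $P$. Then $\sigma^2=\mathrm{tr}(\gamma^{\otimes2})=\mathrm E\langle v,v'\rangle^2$. For Gaussian samples, (2.2) is the hypothesis of equal covariance functions. In general it is the natural hypothesis for this method: if only the covariances agree, an unstudentized permutation test can fail even with known means (Romano, 1990).

Number the curves $a=1,\dots,n$ and let $g(a)$ be the sample containing curve $a$. A *labelling* is a map $\ell=g\circ\pi$, where $\pi$ is a permutation. For curves $x=(x_a)$, define

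$$T(x,\ell)=\sum_{i=1}^k(n_i-1)\Big\|\frac{1}{n_i-1}\sum_{\ell(a)=i}x_a\otimes x_a-\frac1{n-k}\sum_a x_a\otimes x_a\Big\|^2 .$$

Let $\hat v_a=y_a-\bar y_{g(a)}$ be the residuals. The statistic of Zhang (2013) is $T(\hat v,g)$. Let $g^*$ be a uniform random labelling, independent of the data, and let $\mathrm P^*$ denote probability over $g^*$ alone. The test of Guo and Zhang (2016), run with all permutations, rejects at level $\alpha$ when

$$p_n=\mathrm P^*\{T(\hat v,g^*)\ge T(\hat v,g)\}\le\alpha .$$

We call it *asymptotically exact* if $\mathrm P(p_n\le\alpha)\to\alpha$ for every $\alpha\in(0,1)$.

We use the following assumptions, in which $c$ and $C$ are positive constants.

**Assumption A**

1. $k\ge2$, $m\to\infty$ and $\max_i n_i\le Cm$.
2. For all distinct $a,a',b,b'$,
$$\mathrm P\big(|\langle v_a\otimes v_a-v_{a'}\otimes v_{a'},\,v_b\otimes v_b-v_{b'}\otimes v_{b'}\rangle|\ge c\sigma^2\big)\ge c .$$
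3. For all $a\ne b$, $\mathrm E\langle v_a,v_b\rangle^4\le C\sigma^4$.

Call $P$ *nondegenerate* if $v\otimes v$ is not almost surely constant. This excludes only the laws supported on a set $\{f,-f\}$. Under $H_0$, Assumption A2 holds for every fixed nondegenerate law. Assumptions A2 and A3 hold uniformly over all Gaussian laws. More generally, they hold uniformly over laws with independent standardized principal component scores $z_r$ such that $\mathrm Ez_r^8\le C$ and $\mathrm{Var}(z_r^2)\ge c$. Assumption A3 does not require $\mathrm E\|v\|^4<\infty$.

### 2.2 The criterion

The size of the test is governed by

$$B_n=\frac{\sum_{a=1}^n\|v_a\|^4}{m^2\sqrt k\ \mathrm{tr}(\gamma^{\otimes2})}. \tag{2.3}$$

Our first theorem gives sufficiency and does not use Assumption A3.

**Theorem 1.** *Under Assumptions A1, A2 and the null hypothesis (2.2), the permutation test is asymptotically exact if $B_n\xrightarrow{p}0$.*

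For a fixed law, $\sum\|v_a\|^4\le\max\|v_a\|^2\sum\|v_a\|^2=o_p(n^2)$. We therefore have the following corollary, which covers the $t_4$ model of Guo and Zhang (2016).

**Corollary 1.** *Under Assumption A1 with $k$ bounded, the permutation test is asymptotically exact for every fixed nondegenerate law with $\mathrm{tr}(\gamma)<\infty$.*

The next theorem gives the converse for equal sample sizes. Its restriction $k=o(m^2)$ is itself a consequence of $B_n\xrightarrow{p}0$.

**Theorem 2.** *Suppose that Assumptions A1–A3 and (2.2) hold, that $n_1=\dots=n_k=m$, and that $k=o(m^2)$. Then:*

*(a) the permutation test is asymptotically exact if and only if $B_n\xrightarrow{p}0$;*

*(b) $\liminf\mathrm P(p_n\le\alpha)\ge\alpha$ for every $\alpha\in(0,1)$;*

*(c) if $B_n\xrightarrow{p}\infty$, then $\mathrm P(p_n\le\alpha)\to1$ for every $\alpha\in(0,1)$.*

### 2.3 Dimension, moments and the choice of norm

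Let $\varpi$ be the covariance function of $v\otimes v$. For Gaussian curves, the Welch–Satterthwaite approximation of Zhang (2013) has degrees of freedom

$$d=(k-1)\frac{\mathrm{tr}^2(\varpi)}{\mathrm{tr}(\varpi^{\otimes2})}=(k-1)\frac{[\mathrm{tr}^2(\gamma)+\mathrm{tr}(\gamma^{\otimes2})]^2}{2\mathrm{tr}^2(\gamma^{\otimes2})+2\mathrm{tr}(\gamma^{\otimes4})}.$$

The same number decides whether the permutation test works. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.** *Let the samples be Gaussian, of equal size $m\to\infty$, and let (2.2) hold. Both $k\ge2$ and $\gamma$ may vary arbitrarily. The permutation test is asymptotically exact if and only if $d/m^2\to0$. Its size tends to 1 if $d/m^2\to\infty$. If $\sqrt{d/2}/m\to x<\infty$ and $k\,\mathrm{tr}^2(\gamma^{\otimes2})/\mathrm{tr}(\gamma^{\otimes4})\to\infty$, then*

$$\mathrm P(p_n\le\alpha)\to\Phi(x-z_\alpha). \tag{2.4}$$

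For a fixed law, heavier tails permit fewer samples. The next theorem gives the exact boundary. It also shows that Theorem 1 is the best possible statement in terms of the distribution of $\|v\|$.

**Theorem 4.** *Let $n_1=\dots=n_k=m\to\infty$ and $k\ge2$.*

*(a) Let $k=o(m^2)$ and fix a distribution for $\|v\|$ with finite positive second moment. The test is asymptotically exact for all fixed nondegenerate laws with this distribution of the norm if and only if $\sum\|v_a\|^4=o_p(m^2\sqrt k)$.*

*(b) Let $\nu\ge2$. The test is asymptotically exact for all fixed nondegenerate laws with $\mathrm E\|v\|^\nu<\infty$ if and only if*

$$k=O\big(m^{4(\nu-2)/(8-\nu)}\big)\ \text{ when }\nu<4,\qquad k=o(m^2)\ \text{ when }\nu\ge4 .$$

Corollary 1 depends on the choice of norm. It fails for every larger exponent, including the supremum norm.

**Theorem 5.** *Let $k=2$, $n_1=n_2=m$ and $2<q\le\infty$. Consider the residual permutation test based on the $L^q$-norm of the difference of the two sample covariance functions. There is a fixed nondegenerate law with $\mathrm E\|v\|_{L^q}^2<\infty$ under which the size of this test has upper limit 1, at every level $\alpha\in(0,1)$.*

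## 3 A Corrected Test and Its Asymptotic Power

For a symmetric array $M=(M_{ab})_{a\ne b}$, put

$$S(M,\ell)=\sum_{a\ne b}w_{ab}(\ell)M_{ab},\qquad w_{ab}(\ell)=\frac{1\{\ell(a)=\ell(b)\}}{n_{\ell(a)}-1}-\frac1{n-1}.$$

Expanding the squares gives

$$T(x,\ell)=\sum_a\frac{\|x_a\|^4}{n_{\ell(a)}-1}+S\big((\langle x_a,x_b\rangle^2),\ell\big)+(\text{a term free of }\ell). \tag{3.1}$$

Write $K_{ab}=\langle v_a,v_b\rangle$ and $\hat K_{ab}=\langle\hat v_a,\hat v_b\rangle$, and let $M^{(2)}$ denote the entrywise square of $M$.

The residuals of one sample sum to zero. Hence the inner products of $\hat v_a$ with the other residuals of its sample sum to $-\|\hat v_a\|^2$. This constraint marks the pairs that came from the same sample, and the test mistakes the mark for a difference in covariance. To remove it, define for $a\neq b$ in sample $i$

$$\tilde K_{ab}=\hat K_{ab}+\frac{\|\hat v_a\|^2+\|\hat v_b\|^2}{n_i-2}-\frac{\sum_{g(a')=i}\|\hat v_{a'}\|^2}{(n_i-1)(n_i-2)}. \tag{3.2}$$

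With $f_i=1-1/n_i$, set

$$J_{ab}=\begin{cases}\tilde K_{ab}^2\,(n_i-1)/(n_i-3), & g(a)=g(b)=i,\\ \hat K_{ab}^2/(f_if_l), & g(a)=i\ne l=g(b).\end{cases}$$

The array $J$ is computed once, from the observed grouping. The corrected p-value is

$$\tilde p_n=\mathrm P^*\{S(J,g^*)\ge S(J,g)\}.$$

The observed value $S(J,g)$ is a weighted sum of the two-sample statistics of Li and Chen (2012), so the new element is its calibration.

Let $p_n^0$ be the p-value obtained with $K^{(2)}$ in place of $J$. It requires the true mean functions. For equal sample sizes it is, by (3.1), the p-value of the $L^2$-norm based test applied to the true errors. We measure departure from the null hypothesis by

$$\Lambda_n=\sum_i n_i\|\gamma_i-\bar\gamma\|^2 .$$

The following theorem places no restriction on $k$ or on $B_n$.

**Theorem 6.** *Under Assumptions A1–A3, $\tilde p_n-p_n^0\xrightarrow{p}0$, whether or not (2.2) holds. Under (2.2), the corrected test is asymptotically exact. If $\Lambda_n/(\sigma^2\sqrt k)\to\infty$, its power tends to 1, and this last conclusion does not need Assumption A2.*

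The corrected test is also asymptotically exact under the conditions of Theorem 1.

Our last theorem shows that the order $\sqrt k$ cannot be improved at any law. Put $\|\varpi\|^2=\mathrm E\langle v\otimes v-\gamma,v'\otimes v'-\gamma\rangle^2$, which may be infinite.

**Theorem 7.** *Let $n_1=\dots=n_k=m\to\infty$ and $k\ge2$, and fix a nondegenerate law $P$. Let $0<\epsilon<1$ and $0<L<\epsilon\|\varpi\|/2$. For all large $m$, every test of size at most $\alpha$ under $P$ has power at most $\alpha+\epsilon$ at some alternative with $\Lambda_n\ge L\sqrt k$. In this alternative each sample has a density between $1/2$ and $2$ with respect to $P$.*

*Moreover, $\|\varpi\|<\infty$ if and only if $\mathrm E\langle v,v'\rangle^4<\infty$, and in that case all such alternatives satisfy Assumption A3.*

Thus, over these alternatives and for fixed $k$, the corrected test is uniformly root-$n$ consistent whenever any test is. With $t_4$ scores no test is, although the size is asymptotically correct by Corollary 1.

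## 4 Comparison with the Simulation Studies

Simulation 1 of Guo and Zhang (2016) uses $k=5$ and eigenvalues proportional to $\rho^{r-1}$, $r=1,\dots,11$. Table 1 compares its Gaussian results with $\Phi(\sqrt{d/2}/m-z_{0.05})$, taking $m$ to be the average sample size. This is only an illustration, since that design is slightly unbalanced and of fixed rank. We ran no new simulations.

Table 1: Sizes (in percentages) from formula (2.4), with the reported empirical sizes in parentheses.

| $\rho$ | $d$ | $m=20.2$ | $m=35$ | $m=78.4$ |
|---|---|---|---|---|
| 0.1 | 5.0 | 5.9 (5.93) | 5.5 (5.75) | 5.2 (5.51) |
| 0.3 | 8.9 | 6.2 (5.81) | 5.7 (6.17) | 5.3 (5.26) |
| 0.5 | 20.0 | 6.8 (6.80) | 6.0 (5.79) | 5.4 (5.09) |
| 0.7 | 61.9 | 8.5 (8.40) | 6.9 (6.47) | 5.8 (6.27) |

The reported sizes have standard errors of about 0.25 percentage points. The formula has no fitted parameter and follows their dependence on both $\rho$ and $m$. It describes the test that uses all permutations, so drawing more permutations should not be expected to remove the excess.

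## Appendix

We rescale so that $\sigma=1$. The positive constants $c$ and $C$ may change from line to line. Write $R_a=\|v_a\|$, $Z_a=v_a\otimes v_a-\gamma_{g(a)}$ and $|M|^2=\sum_{a\ne b}M_{ab}^2$.

### A.1 Preliminaries

*Checking Assumption A.* Let $X$ and $Y$ be the two differences in A2. For a fixed nondegenerate law, their common support contains some $x_0\ne0$. With positive probability both are so close to $x_0$ that $\langle X,Y\rangle\ge\|x_0\|^2/2$.

For independent scores and eigenvalues $\lambda_r$, we have $\langle v,v'\rangle=\sum\lambda_rz_rz_r'$. Its eighth moment is bounded by the Marcinkiewicz–Zygmund inequality, which gives A3 and $\mathrm E\langle X,Y\rangle^4\le C$. Also

$$\mathrm E\langle X,Y\rangle^2=4\sum_r\lambda_r^4\mathrm{Var}^2(z_r^2)+8\sum_{r\ne s}\lambda_r^2\lambda_s^2\ge c .$$

The Paley–Zygmund inequality now gives A2.

*Arrays.* Among symmetric arrays without diagonal, those with zero row sums form the orthogonal complement of the *additive* arrays $u_a+u_b$. If $M$ has zero row sums, then, summing over distinct indices,

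$$\sum M_{ab}M_{ab'}=-|M|^2,\qquad \sum M_{ab}M_{a'b'}=2|M|^2. \tag{A.1}$$

For falling factorials we have

$$1/(n)_2+2/(n)_3+2/(n)_4=1/\{n(n-3)\}. \tag{A.2}$$

If $\bar M_{il}$ is the average of $M_{ab}$ over $a\neq b$ with $g(a)=i$ and $g(b)=l$, then

$$S(M,g)=\frac1{n-1}\sum_{i<l}n_in_l(\bar M_{ii}+\bar M_{ll}-2\bar M_{il}). \tag{A.3}$$

*A moment inequality.* For i.i.d. elements $W,W'$ of a Hilbert space and a fixed element $x$,

$$\mathrm E\langle W,x\rangle^2\le\|x\|^2(\mathrm E\langle W,W'\rangle^2)^{1/2}. \tag{A.4}$$

For bounded $W$, this says that the operator norm of $\mathrm E\,W\otimes W$ is at most its Hilbert–Schmidt norm. The general case follows by truncation.

### A.2 Lemmas

The first lemma is a case of the variance formula of Mantel (1967).

**Lemma 1.** *For every symmetric array, $\mathrm E^*S(M,g^*)^2\le Ck|M|^2/n^2$.*

*Proof.* The array $w$ has zero row sums and $|w|^2\le2k$. We may therefore replace $M$ by its projection with zero row sums. Classify two pairs of indices by their overlap and use (A.1) and (A.2). This gives $\mathrm E^*S^2=2|w|^2|M|^2/\{n(n-3)\}$. $\square$

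In the next two lemmas, $F(\ell)$ is either $T(v,\ell)$ or $S(K^{(2)},\ell)$, and $G(x)=\mathrm P^*\{F(g^*)\ge x\}$.

**Lemma 2.** *Under A1 and A2, for every $\delta\in(0,1)$,*

$$\limsup\ \mathrm E\sup_x\mathrm P^*\{|F(g^*)-x|\le\delta\sqrt k\}\le C\delta^{1/8}.$$

*Proof.* We use the inequality of Erdős (1945). If at least $N$ of the real numbers $x_j$ have modulus at least $\lambda$, and the signs are independent and uniform, then

$$\mathrm P\big(|\textstyle\sum\pm x_j|\le t\big)\le C(1+t/\lambda)/\sqrt N. \tag{A.5}$$

Let $k'=\lfloor k/2\rfloor$ and $r=\lfloor m/2\rfloor$. Generate $g^*$ in two stages. First permute the curves uniformly. Then, for $u\le k'$ and $j\le2r$, exchange the $j$-th curves of groups $2u-1$ and $2u$ independently with probability $1/2$.

Condition on the first stage. Encode the first $r$ exchanges in each pair of groups by signs $\varepsilon_{uj}$, and the last $r$ by signs $\varepsilon'_{ul}$. Let $X_{uj}$ and $Y_{ul}$ be the corresponding differences $v_a\otimes v_a-v_{a'}\otimes v_{a'}$. They are independent. In both cases,

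$$F(g^*)=F_1(\varepsilon)+F_2(\varepsilon')+\sum_{u,j,l}c_u\varepsilon_{uj}\varepsilon'_{ul}\langle X_{uj},Y_{ul}\rangle ,$$

where $2c_u=(n_{2u-1}-1)^{-1}+(n_{2u}-1)^{-1}\ge c/m$.

Take independent copies $\tilde\varepsilon,\tilde\varepsilon'$. By the Cauchy–Schwarz inequality, applied twice, the fourth power of the probability that $|F-x|\le t$ is at most the probability that this holds at all four points of $\{\varepsilon,\tilde\varepsilon\}\times\{\varepsilon',\tilde\varepsilon'\}$. On that event, the alternating sum of the four values gives $|V|\le t$, where

$$V=\sum_{u,j}c_u\xi_{uj}V_{uj},\qquad V_{uj}=\sum_l\zeta_{ul}\langle X_{uj},Y_{ul}\rangle,$$

with $\xi=(\varepsilon-\tilde\varepsilon)/2$ and $\zeta=(\varepsilon'-\tilde\varepsilon')/2$. By Jensen's inequality it is enough to prove $\mathrm P(|V|\le\delta\sqrt k)\le C\sqrt\delta+o(1)$, with the data also random.

Call $(u,j,l)$ large if $\xi_{uj}\zeta_{ul}\ne0$ and $|\langle X_{uj},Y_{ul}\rangle|\ge c_0$, where $c_0$ is the constant in A2. The number of large triples has mean at least $c_0k'r^2/4$ and variance at most $2k'r^3$. With probability tending to one it is at least $c_0k'r^2/8$. Then at least $c_0k'r/16$ rows $(u,j)$ contain at least $c_0r/16$ large triples each.

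Condition on the data and on the moduli of $\xi$ and $\zeta$. By (A.5), each such row has $|V_{uj}|\le\sqrt{\delta r}$ with probability at most $C(\sqrt\delta+r^{-1/2})$. By Markov's inequality, outside an event of twice this probability, at least half of these rows have $|V_{uj}|>\sqrt{\delta r}$. Given $\zeta$, the sum $V$ then has at least $ckm$ independently signed terms of modulus at least $c\sqrt{\delta/m}$. A second use of (A.5) bounds the probability that $|V|\le\delta\sqrt k$ by $C\{\sqrt\delta+(km)^{-1/2}\}$. $\square$

**Lemma 3.** *Assume A1 and A2. Suppose that a statistic $\hat F$ satisfies*

$$\hat F(g)-\hat F(g^*)=F(g)-F(g^*)+\beta+o_p(\sqrt k),$$

*where $\beta$ does not depend on $g^*$. Then its p-value is $G(F(g)+\beta)+o_p(1)$. Under (2.2), $G(F(g))$ converges in law to the uniform distribution on $(0,1)$.*

*Proof.* The two probabilities differ by at most the $\mathrm P^*$-probability that the remainder exceeds $\delta\sqrt k$ in modulus, plus the supremum in Lemma 2. Let $n\to\infty$ and then $\delta\to0$.

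Let $\mathcal F$ be the $\sigma$-field of the unordered errors. Under (2.2), $F(g)$ and $F(g^*)$ are i.i.d. given $\mathcal F$. Hence $\mathrm P\{G(F(g))\le\alpha\mid\mathcal F\}$ differs from $\alpha$ by at most the largest atom of their conditional law. This is $o_p(1)$ by Lemma 2. $\square$

Let $A_{il}$ and $A^0_{il}$ be the block averages of $J$ and $K^{(2)}$, as in (A.3). With maxima over distinct indices, put

$$\theta=m^{-1}+m^{-1}\max\mathrm EK_{ab}^2K_{ab'}^2+m^{-2}\max\mathrm EK_{ab}^4 .$$

Under A3 we have $\theta=O(1/m)$ and $\max\|\gamma_i\|\le C$.

**Lemma 4.** *Assume A1, $\max\|\gamma_i\|\le C$ and $\theta<\infty$. Then:*

*(a) $\mathrm E(J_{ab}-K_{ab}^2)^2\le C\theta$, and hence $S(J-K^{(2)},g^*)=O_p(\sqrt{k\theta})$;*

*(b) $\mathrm EA_{il}=\langle\gamma_i,\gamma_l\rangle$ and $\mathrm{Var}(A_{il})\le C\theta$;*

*(c) $S(J-K^{(2)},g)=O_p(\sqrt{k\theta}+\sqrt{\Lambda_n/m})$.*

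*Proof.* Within a sample, $\tilde K$ has zero row sums and differs from $\hat K$, and so from $K$, by an additive array. It is therefore the projection of $K$. Explicitly, with $K_{a\cdot}$ the off-diagonal row sums within the sample and $K_{\cdot\cdot}$ their total,

$$\tilde K_{ab}=K_{ab}-\frac{K_{a\cdot}+K_{b\cdot}}{n_i-2}+\frac{K_{\cdot\cdot}}{(n_i-1)(n_i-2)}.$$

(a) Both within and between samples we can write $J_{ab}=(K_{ab}+L_{ab})^2$. Here $L_{ab}$ is a combination, with bounded coefficients, of

$$m^{-1}K_{ab},\qquad m^{-1}\sum_{b'}K_{ab'},\qquad m^{-1}\sum_{a'}K_{a'b},\qquad m^{-2}\sum_{a'\ne b'}K_{a'b'} .$$

The indices $a'$ and $b'$ run over the samples of $a$ and $b$, omitting $a$ and $b$. Given $v_a$ and $v_b$, the terms of each sum are centred and uncorrelated. Thus $\mathrm EK_{ab}^2L_{ab}^2\le C\theta$.

A row sum has conditionally independent centred terms, so its fourth moment is at most $Cm^2\max\mathrm EK_{ab}^4$. Applying Minkowski's inequality over the rows of the double sum, we get $\mathrm EL_{ab}^4\le C\theta$. This proves the moment bound, and Lemma 1 gives the rest.

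(b) Let $U_i$ be the average of $v_b\otimes v_{b'}$ over distinct $b,b'$ in sample $i$. We claim that

$$A_{il}=A^0_{il}-\langle U_i,\gamma_l\rangle-\langle U_l,\gamma_i\rangle+r_{il}, \tag{A.6}$$

where $r_{il}$ is a signed sum of three averages, over distinct indices, of terms $\langle v_b\otimes v_{b'},Z_a\rangle$ or $K_{ab}K_{a'b'}$.

For $i\ne l$, the claim follows from $A_{il}=\langle\hat\gamma_i,\hat\gamma_l\rangle$, because the sample covariance function is $\hat\gamma_i=\gamma_i+\bar Z_i-U_i$.

For $i=l$, consider the average of $(K_{ab}-K_{ab'}-K_{a'b}+K_{a'b'})^2/4$ over distinct indices in the sample. It is unchanged when $K$ is replaced by $\tilde K$, so it equals $A_{ii}$ by (A.1) and (A.2). It is also the average of $K_{ab}^2-2K_{ab}K_{ab'}+K_{ab}K_{a'b'}$. Substituting $K_{ab}K_{ab'}=\langle v_b\otimes v_{b'},\gamma_i+Z_a\rangle$ proves the claim.

Each term of $r_{il}$ has mean zero in each of its arguments separately. Terms with different index sets are therefore uncorrelated. So the $r_{il}$, $i\le l$, are centred and uncorrelated, and $\mathrm Er_{il}^2\le C\theta/m^2$. Also $\mathrm E\langle U_i,x\rangle^2\le C\|x\|^2/m^2$, and counting overlapping pairs gives $\mathrm{Var}(A^0_{il})\le C\theta$. This proves (b).

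(c) By (A.3) and (A.6),

$$S(J-K^{(2)},g)=-\frac{2n}{n-1}\sum_in_i\langle U_i,\gamma_i-\bar\gamma\rangle+\sum_i\frac{n_i(n-n_i)}{n-1}r_{ii}-2\sum_{i<l}\frac{n_in_l}{n-1}r_{il}.$$

The three second moments are $O(\Lambda_n/m)$, $O(k\theta)$ and $O(\theta)$. $\square$

The next lemma isolates the effect of centring. Write

$$\hat K_{ab}^2=f_{g(a)}f_{g(b)}J_{ab}+\Delta_{ab},$$

so that $\Delta$ vanishes between samples. Put $\hat R_a=\|\hat v_a\|$ and

$$h_i=\frac1{n_i-2}\Big\{2\sum_{g(a)=i}\hat R_a^4-\frac{(\sum_{g(a)=i}\hat R_a^2)^2}{n_i-1}\Big\},\qquad h=\sum_ih_i,\qquad \hat B=\frac{h}{m\sqrt k}.$$

**Lemma 5.** *Assume A1, (2.2), $\|\gamma\|\le C$ and $\theta\to0$. Then:*

*(a) with $\omega_i=(n_i-1)^{-1}-(n-1)^{-1}$,*
$$S(\Delta,g)=\sum_i\omega_i\{h_i-(3-1/n_i)A_{ii}\};$$

*(b) $S(\Delta,g^*)/\sqrt k=(\hat B+\hat B^{1/2})O_p(1)+o_p(1)$, and under A3 it is $(1+\hat B)o_p(1)$;*

*(c) $cB_n-O_p(\sqrt k/m^3)\le\hat B\le CB_n$.*

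*Proof.* (a) Within sample $i$, let $N=\hat K-\tilde K$. Both $N$ and $\tilde K$ are taken to be zero between samples. The array $N$ is additive within the sample, so it is orthogonal to $\tilde K$. The row sums of $\hat K$ in the sample are $-\hat R_a^2$, so (3.2) gives $\sum N_{ab}^2=\sum N_{ab}\hat K_{ab}=h_i$. Moreover,

$$\Delta_{ab}=N_{ab}^2+2N_{ab}\tilde K_{ab}-\frac{3n_i-1}{n_i^2(n_i-3)}\tilde K_{ab}^2. \tag{A.7}$$

Since $\sum\tilde K_{ab}^2=n_i(n_i-3)A_{ii}$, summing (A.7) proves (a).

(b) By the Cauchy–Schwarz inequality,

$$\frac1{n_i-1}\sum_{g(a)=i}\hat R_a^4\le h_i\le\frac2{n_i-2}\sum_{g(a)=i}\hat R_a^4. \tag{A.8}$$

With (3.2), this gives $\max N_{ab}^2\le Ch/m$. By Lemma 1 it suffices to bound the norms of the three arrays in (A.7), divided by $n$.

The first has norm $|N^{(2)}|\le Ch/\sqrt m\le Cn\hat B/\sqrt m$. The third has norm at most $C|J|/m^2=o_p(n)$, because $|J|=O_p(nm\sqrt\theta)$. For the second, $|\tilde K|^2=O_p(nm)$ gives

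$$\sum N_{ab}^2\tilde K_{ab}^2\le C(h/m)|\tilde K|^2=n^2\hat B\,O_p(1).$$

Under A3 we have $|\tilde K^{(2)}|=O_p(m\sqrt k)$, so the same sum is at most $|N^{(2)}||\tilde K^{(2)}|=n^2\hat B\,O_p(m^{-1/2})$.

(c) The upper bound follows from (A.8) and $\sum\hat R_a^4\le16\sum R_a^4$. For the lower bound, use $\sum R_a^4\le8\sum\hat R_a^4+8\sum n_i\|\bar v_i\|^4$ and, with sums over sample $i$,

$$n_i\|\bar v_i\|^4\le2n_i^{-2}\sum R_a^4+2n_i^{-3}\Big(\sum_{a\ne b}K_{ab}\Big)^2 .$$

The last term has mean $O(1/m)$. $\square$

### A.3 Proofs of the theorems

**Proof of Theorem 1.** *Step 1: truncation.* Assumption A2 implies $\mathrm P(R_a\ge c)\ge c$. So $B_n\ge c\sqrt k/m$ with probability tending to one, and hence $k=o(m^2)$.

Let $t=m^2\sqrt k$. Since $B_n\xrightarrow{p}0$, we have $n\mathrm P(R_1^4>t)\to0$. The sum $Y=\sum R_a^41\{R_a^4\le t\}/t$ has independent terms in $[0,1]$, so $\mathrm Ee^{-Y}\le e^{-\mathrm EY/2}$. Since $Y\xrightarrow{p}0$, it follows that $\mathrm EY\to0$.

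Replace $P$ by its conditional law given $\|v\|^4\le t$. This changes the law of the data by $o(1)$ in total variation. By the Cauchy–Schwarz inequality in each direction, the new mean has norm at most $2\mathrm P(R_1^4>t)^{1/2}\to0$. Subtract this mean, which does not alter the residuals. Each $K_{ab}$ is $O_p(1)$ and changes by $o_p(1)$, so A2 persists with a smaller constant. Keeping the original scale, we may thus assume

$$\|\gamma\|\le2,\qquad R_a^4\le16t,\qquad \mu_4:=\mathrm ER_a^4=o(m/\sqrt k).$$

Now $\mathrm EK_{ab}^2K_{ab'}^2=\mathrm E\langle v,\gamma v\rangle^2\le4\mu_4$ and $\mathrm EK_{ab}^4\le\mu_4^2$. Hence $\theta\to0$. Also $\hat B\xrightarrow{p}0$ by Lemma 5(c). Lemmas 3 and 4 already show that the corrected test is asymptotically exact.

Put $J'_{ab}=(f_{g(a)}f_{g(b)}-1)J_{ab}$. By (3.1), up to a term free of $\ell$,

$$T(\hat v,\ell)-T(v,\ell)=S(J-K^{(2)},\ell)+S(\Delta,\ell)+S(J',\ell)+\sum_a\frac{\hat R_a^4-R_a^4}{n_{\ell(a)}-1}.$$

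By Lemma 3 it is enough to show that each term is $o_p(\sqrt k)$ for $\ell=g$ and for $\ell=g^*$.

*Step 2: the first three terms.* The first is covered by Lemma 4. The second is covered by Lemma 5, since $\sum\omega_ih_i\le C\hat B\sqrt k$ and $\sum\omega_iA_{ii}=O_p(k/m)=o_p(\sqrt k)$.

For the third, $|J'|\le2|J|/m=o_p(n)$, which handles $\ell=g^*$. For $\ell=g$, use (A.3) and Lemma 4(b). The mean is

$$\frac{\|\gamma\|^2}{n-1}\sum_{i<l}n_in_l(f_i-f_l)^2=O(k/m).$$

Each summand in (A.3), with its factor $1/(n-1)$, has variance $O(\theta/k^2)$. Summands involving disjoint pairs of samples are independent. The total variance is therefore $O(k\theta)$.

*Step 3: the last term.* Condition on $\ell$. For $g(a)=i$,

$$\hat R_a^4-R_a^4=-\frac4{n_i}\sum_{b\ne a,\ g(b)=i}R_a^2K_{ab}+O\big(R_a^4/m+R_a^2\|\bar v_i\|^2+\|\bar v_i\|^4\big).$$

Since $\mathrm E\|\bar v_i\|^4\le3\mu_4/m^2$, the remainder has mean $O(\mu_4/m)$. Its total contribution is $O_p(k\mu_4/m)=o_p(\sqrt k)$.

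What is left is a sum of terms $R_a^2K_{ab}$ with coefficients $O(m^{-2})$. The terms indexed by $(a,b)$ and $(a',b')$ are orthogonal unless $b=b'$ or $\{a,b\}=\{a',b'\}$. When $b=b'$ and $a\ne a'$, their product has mean at most $C\mu_4$, by the conditional Cauchy–Schwarz inequality. When the two pairs coincide, it has mean at most $\mathrm ER_a^4K_{ab}^2\le C\sqrt t\,\mu_4$. So the second moment of the sum is at most

$$Cm^{-4}(km^3\mu_4+km^2\sqrt t\,\mu_4)=C(k\mu_4/m)(1+k^{1/4})=o(k).\qquad\square$$

**Proof of Theorem 2.** For equal sample sizes, the first term of (3.1) is free of $\ell$, and $f_i=f$ and $\omega_i=\omega\ge1/(2m)$. Thus $p_n$ is the p-value of $\hat F=S(J,\cdot)+f^{-2}S(\Delta,\cdot)$. Take $F=S(K^{(2)},\cdot)$ and $\beta=f^{-2}S(\Delta,g)$. By Lemmas 4 and 5(b),

$$\hat F(g)-\hat F(g^*)=F(g)-F(g^*)+\beta+\sqrt k(1+\hat B)o_p(1). \tag{A.9}$$

This holds for any $k$. When $k=o(m^2)$, Lemma 5 also gives

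$$\beta\ge\sqrt k\{c\hat B-o_p(1)\},\qquad \hat B\ge cB_n-o_p(1). \tag{A.10}$$

The term $\sqrt k\hat B\,o_p(1)$ in (A.9) is absorbed by reducing $c$, and Lemma 2 removes the remaining $o_p(\sqrt k)$. Hence, for some $c_1>0$,

$$p_n\le G\big(F(g)+c_1\sqrt kB_n\big)+o_p(1). \tag{A.11}$$

Part (b) follows from Lemma 3. By Lemma 1 and A3, $F(g)$ and $F(g^*)$ are $O_p(\sqrt k)$, so (c) follows too.

Sufficiency in (a) is Theorem 1. For necessity, suppose that $\mathrm P(B_n\ge\epsilon)\ge2\epsilon$ along a subsequence. Choose $L$ so that $\mathrm P\{|F(g^*)|\le L\sqrt k\mid\mathcal F\}\ge1/2$ with probability at least $1-\epsilon$. The intersection $\Omega$ of these two events belongs to $\mathcal F$ and has probability at least $\epsilon$.

Cut $[-L\sqrt k,L\sqrt k]$ into a fixed number $N_0$ of intervals shorter than $c_1\epsilon\sqrt k$. Recall that $F(g)$ and $F(g^*)$ are i.i.d. given $\mathcal F$. On $\Omega$, they fall in the same interval with conditional probability at least $1/(4N_0)$. By symmetry,

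$$\mathrm P\{F(g^*)-F(g)\ge c_1\sqrt kB_n\mid\mathcal F\}\le\frac12-\frac1{8N_0}\quad\text{on }\Omega .$$

Off $\Omega$, the left side is at most $1/2+o_p(1)$ by Lemma 2. So (A.11) gives $\limsup\mathrm Ep_n\le1/2-\epsilon/(8N_0)$ along the subsequence, and $p_n$ is not asymptotically uniform. $\square$

**Proof of Theorem 3.** Let $\tau=\mathrm{tr}(\gamma)\ge1$. Then $\mathrm{tr}(\varpi)=\tau^2+1$ and $2\le\mathrm{tr}(\varpi^{\otimes2})\le4$, so $d$ is of order $k\tau^4$. We also have $\mathrm ER_a^4=\tau^2+2$, $\mathrm ER_a^8\le105\tau^4$ and $\mathrm E\|\bar v_i\|^4\le3\tau^2/m^2$.

It follows, uniformly in $\gamma$, that $\mathrm E|h_i-(2\mathrm ER_a^4-\tau^2)|=o(\tau^2)$. Hence $h=k(\tau^2+4)+o_p(k\tau^2)$. By Lemma 4(b), $\sum A_{ii}=k\{1+o_p(1)\}$. Lemma 5(a) now gives

$$\beta=\frac{(k-1)\mathrm{tr}(\varpi)}m\{1+o_p(1)\}. \tag{A.12}$$

So $B_n$, $\hat B$ and $\beta/\sqrt k$ all lie between constant multiples of $\sqrt d/m$ with probability tending to one. In particular, (A.10) holds with no restriction on $k$. The first two assertions follow from Theorem 1 and the proof of Theorem 2.

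For (2.4) we use de Jong (1987, Proposition 3.2). It concerns a sum $\sum_{a<b}W_{ab}$ of functions of pairs of independent variables, each centred in each argument. The standardized sum is asymptotically standard normal if the three sums over distinct indices

$$\sum\mathrm EW_{ab}^4,\qquad\sum\mathrm EW_{ab}^2W_{ab'}^2,\qquad\sum\mathrm EW_{ab}W_{ab'}W_{a'b}W_{a'b'}$$

are of smaller order than its squared variance.

Since $w$ has zero row sums, $F(\ell)=\sum w_{ab}(\ell)\langle Z_a,Z_b\rangle$. Its variance is

$$s^2=2|w|^2\mathrm{tr}(\varpi^{\otimes2})\sim2(k-1)\mathrm{tr}(\varpi^{\otimes2}).$$

Condition on $g^*$ and consider the weights $u=t_1w(g)+t_2w(g^*)$, where $t_1^2+t_2^2=1$. Lemma 1, applied to $M=w(g)$, gives $|u|^2/|w|^2\xrightarrow{p}1$. Every row satisfies $\sum_bu_{ab}^2\le C/m$ and $\sum_b|u_{ab}|\le C$.

Since $\mathrm E\langle Z_a,Z_b\rangle^4\le C$, the first two sums are $O(k/m)$. The matrix $(|u_{ab}|)$ has bounded operator norm, so the third sum is at most

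$$C|u|^2\mathrm{tr}(\varpi^{\otimes4})\le Ck\,\mathrm{tr}(\gamma^{\otimes4})=o(k^2).$$

Thus $F(g)/s$ and $F(g^*)/s$ converge jointly to independent standard normal variables. They are i.i.d. given $\mathcal F$. As in Hoeffding (1952), the first two moments of $G(sy)$ then show that $G(sy)\xrightarrow{p}1-\Phi(y)$ for each $y$, and hence uniformly.

By (A.12), $\beta/s\xrightarrow{p}x$. By (A.9) and Lemma 3, $p_n=1-\Phi(F(g)/s+x)+o_p(1)$. This gives (2.4). $\square$

**Proof of Theorem 4.** (a) Sufficiency is Theorem 1. For necessity, let $R$ have the given distribution. Split an orthonormal sequence into sets $\mathcal E_j$ of size $2j^8$, $j\ge1$. Given $j-1\le R<j$, let $v=\pm Re$, with a uniform sign and with $e$ uniform on $\mathcal E_j$. This law is nondegenerate and has $\|v\|=R$ and $\mathrm E\langle v,v'\rangle^4\le1/2$. So Theorem 2(a) applies.

(b) For $\nu\ge4$ we have $\sum R_a^4=O_p(n)$, and $n/(m^2\sqrt k)=\sqrt k/m$. For $\nu<4$, the Marcinkiewicz–Zygmund strong law gives $\sum R_a^4=o_p(n^{4/\nu})$. With $t_n=m^2\sqrt k$,

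$$n^{4/\nu}/t_n=\big(k/m^{4(\nu-2)/(8-\nu)}\big)^{(8-\nu)/(2\nu)}.$$

Sufficiency therefore follows from Theorem 1.

If $k\ne o(m^2)$, the test fails for every fixed Gaussian law by Theorem 3, since $d\ge k-1$. It remains to treat the case where $\nu<4$, $k=o(m^2)$ and $n/t_n^{\nu/4}$ is unbounded. Choose a subsequence $n(j)$ on which this ratio is at least $j^22^{j+1}$. Let $R^4=jt_{n(j)}$ with probability $j/n(j)$, $j\ge1$, and let $R=1$ otherwise. Then $\mathrm ER^\nu\le3/2$.

For the law built from $R$ in (a), $B_{n(j)}\ge cj$ with probability at least $1-e^{-j}$. By Theorem 2(c), the size tends to 1 along the subsequence. $\square$

**Proof of Theorem 5.** Take continuous functions with disjoint supports and unit $L^q$-norm, and assign $j^4$ of them to level $j$, $j\ge1$. Let $m_1<m_2<\cdots$ and $r_j=\sqrt{m_j}/\log m_j$. With probability $j/m_j$ let $v=\pm r_je$, with a uniform sign and with $e$ uniform on level $j$. Otherwise let $v=0$. If the $m_j$ grow fast enough, this defines a nondegenerate law with $\mathrm E\|v\|_{L^q}^2=\sum j/\log^2m_j<\infty$.

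Take $m=m_j$. For fast enough growth, the following holds with probability tending to one as $j\to\infty$. No curve has level above $j$, the number $\lambda$ of curves of level $j$ lies in $[1,4j]$, and these curves use distinct functions $e$. We work on this event.

Represent a labelling by signs $s_a$ and write $\sum s_a\hat v_a\otimes\hat v_a=\sum M_{ee'}\,e\otimes e'$. Up to a constant factor, the statistic is the $\ell^q$-norm of $(M_{ee'})$.

Suppose that curve $o$ has level $j$ and uses $e$. The coefficient of $e$ in $\hat v_a$ is $\pm r_j(1\{a=o\}-1\{g(a)=g(o)\}/m)$. Hence

$$M_{ee}=r_j^2\Big\{s_o(1-2/m)+m^{-2}\sum_{g(a)=g(o)}s_a\Big\}.$$

For the observed labelling, $|M_{ee}|=r_j^2(1-1/m)$. With $\mathrm P^*$-probability $1-O(1/m)$, all these $\lambda$ entries have modulus at most $r_j^2\{1-3/(2m)\}$.

Entries joining two different functions of level $j$ have modulus at most $3r_j^2/m$. Entries joining level $j$ to a lower level have modulus at most $4r_jr_{j-1}$. The remaining entries have $\mathrm E^*M_{ee'}^2\le Cmr_{j-1}^4$. So, with $\mathrm P^*$-probability at least $1-1/j$, these three kinds of entries together have $\ell^q$-norm at most $C_j\sqrt m$. Here $C_j$ depends only on $j$ and $m_1,\dots,m_{j-1}$.

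For $q<\infty$, the $q$-th power of the observed norm therefore exceeds that of the permuted norm by at least

$$c\,m^{q-1}/(\log m)^{2q}-C_j^qm^{q/2}.$$

Since $q>2$, this is positive when $m_j$ is chosen large enough. For $q=\infty$, the observed norm is the larger one as soon as $r_j^2/2>C_j\sqrt m$. In both cases the p-value is at most $1/j+O(1/m_j)$. $\square$

**Proof of Theorem 6.** Let $F=S(K^{(2)},\cdot)$. We have $\sum_bw_{ab}(g)\gamma_{g(b)}=n(\gamma_{g(a)}-\bar\gamma)/(n-1)$. Therefore

$$F(g)=\frac n{n-1}\Big\{\Lambda_n+2\sum_a\langle Z_a,\gamma_{g(a)}-\bar\gamma\rangle\Big\}+\sum_{a\ne b}w_{ab}(g)\langle Z_a,Z_b\rangle .$$

By (A.4) and A3, the two sums have variances $O(\Lambda_n)$ and $O(k)$. By Lemma 1, $F(g^*)=O_p(\sqrt k)$. By Lemma 4, replacing $K^{(2)}$ by $J$ changes $F(g)$ and $F(g^*)$ by $O_p(\sqrt{(k+\Lambda_n)/m})$.

If $\Lambda_n/\sqrt k\to\infty$, both p-values therefore tend to zero in probability, and A2 has not been used. If $\Lambda_n/\sqrt k$ is bounded, Lemma 3 gives $\tilde p_n-p_n^0\xrightarrow{p}0$, together with exactness under (2.2). Every subsequence has a further subsequence of one of these two kinds. $\square$

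**Proof of Theorem 7.** We use the random-sign mixture method (Ingster and Suslina, 2003), in the original scale of $P$. Let $Z=v\otimes v-\gamma$ and $H=\langle Z,Z'\rangle$, which is integrable.

Take a finite partition of $\mathcal L^2(\mathcal T)$. Let $\phi_1,\dots,\phi_r$ be an orthonormal basis, in $L^2(P)$, of the centred functions that are constant on its cells. Rotate the basis so that the $D_j=\mathrm E\phi_j(v)Z$ are orthogonal. Put $\mu_j=\|D_j\|^2$ and $\mu=(\sum\mu_j^2)^{1/2}$.

Then $\mu$ is the $L^2$-norm of the conditional expectation of $H$ given the cells of $v$ and $v'$. By martingale convergence and Fatou's lemma, the partition can be chosen so that $\epsilon\mu/2>L$.

Let $t_j^2=\epsilon\mu_j/(\mu\sqrt k)$. For $u\le\lfloor k/2\rfloor$, give samples $2u-1$ and $2u$ the densities

$$1\pm m^{-1/2}\sum_j\varepsilon_{uj}t_j\phi_j ,$$

where the $\varepsilon_{uj}$ are independent uniform signs. If $k$ is odd, the last sample has law $P$. For large $m$ these densities lie in $[1/2,2]$.

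The covariance functions are $\gamma\pm m^{-1/2}\sum_j\varepsilon_{uj}t_jD_j+O(m^{-1}k^{-1/2})$, where the last term comes from the change of mean. Hence, for all signs and all large $m$,

$$\Lambda_n=2\lfloor k/2\rfloor\,\epsilon\mu\,k^{-1/2}\{1+o(1)\}\ge L\sqrt k .$$

The likelihood ratio of the mixture against $P^n$ has second moment

$$\prod_u\mathrm E\Big(1+m^{-1}\sum_j\varepsilon_{uj}t_j^2\Big)^{2m}\le\prod_{u,j}\cosh(2t_j^2)\le\exp\Big(k\sum_jt_j^4\Big)=e^{\epsilon^2}.$$

The total variation distance is thus at most $(e^{\epsilon^2}-1)^{1/2}/2\le\epsilon$. The average power is at most $\alpha+\epsilon$, so the same is true for some choice of signs.

Finally, $\langle v,v'\rangle^2=H+\langle Z+Z',\gamma\rangle+\|\gamma\|^2$. If the left side is square integrable, so is its projection $H$. The converse follows from (A.4) with $W=Z$. In that case, (A.4) with $W=v\otimes v$ also gives $\mathrm E\langle v,x\rangle^4\le C\|x\|^4$. Laws with densities in $[1/2,2]$ have bounded means and covariances at least $\gamma/2$. They therefore satisfy A3 after centring. $\square$
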